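# Optimal Strong Approximation of the Precision-Recall Curve

Claude

*Autonomous unpublished manuscript*

## Abstract

The Precision-Recall (PR) curve matters most when positive instances are rare and recall is small. Its known Gaussian approximation, however, requires a fixed proportion $p$ of positives and recall bounded away from 0 and 1. This paper removes both restrictions and determines the correct rate. Under a slope condition met by every binormal model, the studentized empirical curve is coupled with a Gaussian process up to an error of order $\log K/\sqrt K$, simultaneously at all recall levels where $K$ is large. Here $K$ is essentially the smallest of the expected numbers of true positives, false negatives and false positives. The bound is nonasymptotic, has exponential tails and is uniform in $p$. On compact ranges, upper and lower bounds identify the best mean coupling error for each individual curve as $\Omega((np)^{-1/2})+\log(np)/\sqrt{np}$, where $\Omega$ is the modulus of continuity of the slope. Confidence bands on growing recall ranges are derived as an application.

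## 1. Introduction

In information retrieval, fraud detection and medical screening, a scoring function is commonly judged by its PR curve. Since the curve is computed from a finite sample, its interpretation requires a description of the random fluctuations of the whole plot. The reference result is Theorem 1 of (Clémençon & Vayatis, 2009). For a fixed proportion $p$ of positives and recall in a fixed interval $[\epsilon,1-\epsilon]$, it states a Gaussian approximation of the $\sqrt n$-rescaled error, with a remainder $o(\log n/\sqrt n)$ in the most regular case. The fixed range excludes the top of the ranked list, and the fixed $p$ excludes increasing imbalance. As we shall see, the stated remainder is also unattainable, and the stated hypotheses do not guarantee a Gaussian limit.

The question is closely related to the approximation of ROC curves and P-P plots. Composing the Hungarian constructions (Komlós et al., 1976) of the two samples leaves a remainder of order $n^{-1/4}$ up to logarithms, because one Brownian bridge is evaluated at an empirical quantile, see (Aly et al., 1987) and (Beirlant & Deheuvels, 1990). A remainder of order $\log^2n/\sqrt n$ is stated in (Hsieh & Turnbull, 1996), for compact ranges and comparable class sizes. Results over the whole range concern convergence in distribution: see (Aly et al., 1987) for the sup norm, (Beare & Kaji, 2026) for the $L^1$ norm and (Jiang, 2026) for the area under the PR curve.

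The aim of this paper is a coupling at the Komlós-Major-Tusnády (KMT) rate that extends into both tails and holds for any class proportions, together with a proof of its optimality on compact ranges. The key step replaces the bridge evaluated at a random time by a different bridge evaluated at a deterministic time. The idea of doing so by matching dyadic Gaussian coefficients is due to (Merlevède & Rio, 2015, Lemma 2.4), for a homogeneous Poisson clock, see also (Bashtova & Shashkin, 2022). Our clock is a nonlinear transform of a quantile process, and its speed may tend to zero or infinity in the tails, so that the error has to be controlled locally.

Section 2 fixes the notation. The approximation theorem and its optimality are stated in Section 3, and confidence bands are studied in Section 4. All proofs are collected in the Appendix.

## 2. Preliminaries

This section introduces the curves under study and the Gaussian process that approximates their difference.

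### 2.1. The bipartite framework

Let $(X,Y)$ be a random pair with $Y\in\{-1,+1\}$, and set $p=\mathbb P\{Y=+1\}\in(0,1)$ and $q=1-p$. A scoring function $s$ is fixed. The cdfs $G_s$ and $H_s$ of $s(X)$ given $Y=+1$ and $Y=-1$ are assumed continuous. The sample $\mathcal D_n$ consists of $n$ independent copies of $(s(X),Y)$, with $n_+$ positives and $n_-$ negatives. Probability spaces are taken complete.

### 2.2. True and empirical PR curves

At recall $\beta\in(0,1)$, the false positive rate is $\alpha(\beta)=1-H_s\circ G_s^{-1}(1-\beta)$. Its empirical version $\widehat\alpha$ is obtained from the empirical class cdfs. The true and empirical PR curves are
$$\mathrm{PR}_s(\beta)=\frac{p\beta}{p\beta+q\alpha(\beta)},\qquad \widehat{\mathrm{PR}}_s(\beta)=\frac{n_+\beta}{n_+\beta+n_-\widehat\alpha(\beta)},$$
with $\widehat{\mathrm{PR}}_s=n_+/n$ if a class is empty. We write
$$w(\beta)=\beta(1-\beta),\quad k(\beta)=np\,w(\beta),\quad f(\beta)=nq\,\alpha(\beta),\quad K=\min(k,f).$$
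Up to a factor 2, $K(\beta)$ is the smallest of the expected numbers of true positives, false negatives and false positives at recall $\beta$. The argument $\beta$ will often be omitted.

### 2.3. The Gaussian approximant

Let $a$ denote the slope of $\alpha$. Given a standard normal variable $W$ and Brownian bridges $B_1,B_2$, all independent, put
$$\Lambda_n(\beta)=\frac{W}{\sqrt{npq}}-\frac{a(\beta)B_1(\beta)}{\alpha(\beta)\sqrt{np}}-\frac{B_2(\alpha(\beta))}{\alpha(\beta)\sqrt{nq}}.\tag{1}$$
Its variance is
$$\tau^2=\frac1{np}+\frac1f+\frac{\psi^2}{k},\qquad\text{where }\psi=\frac{aw}{\alpha}.\tag{2}$$
The approximant and its standard deviation are
$$Z_n=\mathrm{PR}_s(1-\mathrm{PR}_s)\Lambda_n,\qquad \sigma_n=\mathrm{PR}_s(1-\mathrm{PR}_s)\tau.\tag{3}$$
Up to signs and misprints, $\sqrt n Z_n$ is the process of (Clémençon & Vayatis, 2009).

## 3. Strong approximation and optimal rate

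Distances between recall levels are measured by $d(u,v)=|\operatorname{logit}u-\operatorname{logit}v|$, where $\operatorname{logit}u=\log(u/(1-u))$. Fix $\epsilon\in[0,1/2)$; the value $\epsilon=0$ is allowed. Let $J_\epsilon=[\epsilon,1-\epsilon]\cap(0,1)$, and let $J_\epsilon^+$ be the set of points within $d$-distance 3 of $J_\epsilon$. We use the following assumptions.

**$\mathbf A_1$** On $J_\epsilon^+$, $\alpha$ is an indefinite integral of a Borel function $a>0$, and $|\log a(u)-\log a(v)|\le\gamma$ whenever $d(u,v)\le1$.

**$\mathbf A_2$** In addition, $|\log a(u)-\log a(v)|\le\gamma\, d(u,v)$ on $J_\epsilon^+$.

Assumption $\mathbf A_1$ does not require $a$ to be continuous. Its local regularity is measured by
$$\omega_\beta(t)=\sup\{|\log a(u)-\log a(v)|:\ d(u,\beta)\le2,\ d(v,\beta)\le2,\ d(u,v)\le t\}.$$
We also set $\ell=\log\log\min(k,1/w)$, which is bounded above on any fixed compact range.

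**Theorem 1** *(Strong approximation) Assume $\mathbf A_1$. There is a constant $C$, depending on $\gamma$ only, with the following property. For every $n\ge1$ and $p\in(0,1)$, the sample $\mathcal D_n$ and $(W,B_1,B_2)$ can be defined on one probability space so that, for every $x\ge1$, with probability at least $1-Ce^{-x}$, the following hold at all $\beta\in J_\epsilon$ with $K(\beta)\ge Cx$:*

*(i) the curve is consistent on the logit scale,*
$$|\operatorname{logit}\widehat{\mathrm{PR}}_s-\operatorname{logit}\mathrm{PR}_s|\le C\sqrt{\frac{x+\log K}{K}};$$

*(ii) the studentized remainder satisfies*
$$\frac{|\widehat{\mathrm{PR}}_s-\mathrm{PR}_s-Z_n|}{\sigma_n}\le C\left\{\frac{x+\log K}{\sqrt K}+(x+\ell)\,\omega_\beta(k^{-1/2})\right\}.\tag{4}$$

*Under $\mathbf A_2$, the second term in (4) can be dropped.*

Thus, under $\mathbf A_2$ with $\epsilon=0$, for any sequences $p_n$ and $\kappa_n\to\infty$, the studentized remainder is $O_{\mathbb P}(\log\kappa_n/\sqrt{\kappa_n})$ uniformly on $\{K\ge\kappa_n\}$.

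The next result shows that both terms of (4) are needed, for each individual curve. Let $\Omega(J,t)=\sup\{|a(u)-a(v)|:u,v\in J,\ |u-v|\le t\}$ and
$$\mathcal W_n=\inf\ \mathbb E\sup_{J_\epsilon}\frac{|\widehat{\mathrm{PR}}_s-\mathrm{PR}_s-Z_n|}{\sigma_n},$$
the infimum being over all couplings of $\mathcal D_n$ with $(W,B_1,B_2)$.

**Theorem 2** *(Optimal rate) Let $0<\epsilon<\epsilon'<1/2$ and assume $\mathbf A_1$. There are positive constants $c,C,n_0$, depending only on the curve and on $\epsilon,\epsilon'$, such that, whenever $n\ge n_0$ and $(\log n)^2/n\le p\le1/2$,*
$$c\left\{\Omega\Big(J_{\epsilon'},\frac1{\sqrt{np}}\Big)+\frac{\log(np)}{\sqrt{np}}\right\}\le\mathcal W_n\le C\left\{\Omega\Big(J_\epsilon^+,\frac1{\sqrt{np}}\Big)+\frac{\log(np)}{\sqrt{np}}\right\}.$$

Among slopes locally bounded away from 0 and $\infty$, the KMT rate is therefore attained in mean on all compact ranges if and only if $\Omega(J,t)=O(t\log(1/t))$ for every compact $J$. A modulus of exact order $t^\theta$, with $0<\theta<1$, gives the exact rate $(np)^{-\theta/2}$.

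**Remark 1** (On assumptions) For smooth $a$, assumption $\mathbf A_2$ reads $w|a'|/a\le\gamma$. This is the condition of (Csörgő & Révész, 1981), applied to $\alpha$ viewed as a quantile function. It holds with $\epsilon=0$ for $\alpha(\beta)=\beta^\theta$, $\theta>0$. It also holds for every binormal curve $\alpha(\beta)=\Phi(\sigma_0z-\mu_0)$, where $z=\Phi^{-1}(\beta)$ and $\sigma_0>0$, since
$$wa'/a=\{z-\sigma_0(\sigma_0z-\mu_0)\}\,\Phi(z)\Phi(-z)/\Phi'(z)$$
is bounded by Mills' inequality. No class densities are needed. On the other hand, $\mathbf A_1$ excludes interior zeros of the slope, which (Clémençon & Vayatis, 2009) allow.

**Remark 2** (On almost sure rates) Fix $p$ and $\epsilon>0$, and assume $\mathbf A_2$. For each $n$, draw $(W,B_1,B_2)$ from its conditional law given $\mathcal D_n$. With $x=2\log n$, the Borel-Cantelli lemma gives
$$\sup_{J_\epsilon}\sqrt n\,|\widehat{\mathrm{PR}}_s-\mathrm{PR}_s-Z_n|=O(\log n/\sqrt n)\quad\text{a.s.}$$

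**Remark 3** (On the earlier statement) Take $p=1/2$ and $G_s$ uniform on $[0,1]$. Both examples below meet the hypotheses of Theorem 1 of (Clémençon & Vayatis, 2009), with any positive value of its parameter $\gamma$. If $H_s=G_s$, the proof of Theorem 2 shows that $\sqrt n\,\widehat{\mathrm{PR}}_s$ has a jump of size at least $c\log n/\sqrt n$ with probability tending to one. A remainder $o(\log n/\sqrt n)$ is thus impossible. If $H_s$ has density $3/2$ on $[0,1/2]$ and $1/2$ on $(1/2,1]$, formula (15) below shows that the limit law at $\beta=1/2$ has nonzero mean. Boundedness of the slope is thus not sufficient.

## 4. Confidence bands for PR curves

Theorem 1 allows studentized bands to be calibrated on a deterministic range $J=[\beta_0,\beta_1]\subset J_\epsilon$ that grows with $n$. For fixed class proportions, smoothed bootstrap bands were proposed in (Horváth et al., 2008) and (Bertail et al., 2008) for ROC curves, and in (Clémençon & Vayatis, 2009) for PR curves. We use instead the classical device of simulating a plug-in Gaussian process.

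### 4.1. The algorithm

Let $1-\delta$ be the nominal level and let $b\in(0,1]$ divide $d(\beta_0,\beta_1)$.

**Algorithm 1** Studentized PR band

1. Cut $J$ into cells of $d$-length $b$. Let $\widetilde\alpha$ be the piecewise affine interpolant of $\widehat\alpha$ at their endpoints, and $\widetilde a$ its slope.
2. Define $\widetilde\Lambda,\widetilde\tau,\widetilde\sigma$ by substituting $(n_+/n,\widetilde\alpha,\widetilde a)$ for $(p,\alpha,a)$ in (1)–(3).
3. Compute the $(1-\delta)$-quantile $\widetilde r$ of $\sup_J|\widetilde\Lambda|/\widetilde\tau$ given the data, using Gaussian variables independent of the data.
4. Output $\widehat{\mathrm{PR}}_s\pm\widetilde r\,\widetilde\sigma$, or the trivial band if a denominator vanishes.

### 4.2. Validity and convergence rate

Set $\lambda=\log(e+d(\beta_0,\beta_1))$ and
$$T=\sup_J\frac{|\widehat{\mathrm{PR}}_s-\mathrm{PR}_s|}{\sigma_n},\quad T^0=\sup_J\frac{|\Lambda_n|}{\tau},\quad\kappa=\min_JK,\quad\kappa'=\min_J\min(k,nq\,aw).$$

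**Theorem 3** *(Accuracy) Assume $\mathbf A_2$ and $\kappa,\kappa'\ge3$. With $C$ depending on $\gamma$ only:*

*(i) $\sup_t|\mathbb P\{T\le t\}-\mathbb P\{T^0\le t\}|\le C\sqrt\lambda\,\log\kappa/\sqrt\kappa$;*

*(ii) with $z=\lambda+\log\kappa'$, the probability that the band contains $\mathrm{PR}_s$ on all of $J$ differs from $1-\delta$ by at most*
$$C\sqrt{\lambda z}\,\Big(b+\sqrt{z/(b\kappa')}\Big).$$

Here $\lambda\le C\log\log(np)$. With $b$ of order $(z/\kappa')^{1/3}$, coverage is therefore asymptotically exact as soon as $\kappa'/(\log\log np)^4\to\infty$, whatever the imbalance. For fixed $J$ and $p$, the bound in (i) is $O(\log n/\sqrt n)$. The bound in (ii) is then $n^{-1/3}$ up to logarithms, reflecting the estimation of a merely Lipschitz slope. This is slower than the rate $n^{-2/5}$ announced for the smoothed bootstrap; the gain in (ii) concerns the range and the uniformity in $p$.

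## 5. Conclusion

The empirical PR curve admits a Gaussian approximation at the KMT rate, once the sample size is replaced by the local count $K(\beta)$. This holds in both tails and for any class proportions. On compact ranges, the best mean error is determined by the modulus of continuity of the slope. The optimal rate for slopes that vanish inside the range is left open.

## Appendix - Technical Proofs

We use four known facts, in which $C_0$ is universal and $z>0$ is arbitrary.

**(F1)** (Komlós et al., 1976) Partial sums $S_i$ of i.i.d. standard exponentials can be coupled with a Brownian motion $\mathcal B$ so that, for all $j\ge1$,
$$\mathbb P\Big\{\max_{i\le j}|S_i-i-\mathcal B(i)|>C_0(\log j+z)\Big\}\le C_0e^{-z}.$$

**(F2)** (Mason & van Zwet, 1987) The empirical cdf $\widehat F$ of $N$ i.i.d. uniforms can be coupled with a Brownian bridge $B$ so that, for all $1\le j\le N$,
$$\mathbb P\Big\{\sup_{t\le j/N}|N(\widehat F(t)-t)-\sqrt NB(t)|>C_0(\log j+z)\Big\}\le C_0e^{-z}.$$

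**(F3)** By the reflection principle, the oscillation of a Brownian motion or bridge over an interval of length $t$ exceeds $C_0\sqrt{tz}$ with probability at most $C_0e^{-z}$.

**(F4)** (Chernozhukov et al., 2014, Corollary 2.1) Let $T^0$ be the a.s. finite supremum of the absolute value of a separable centered Gaussian process with unit variances. Then $\sup_t\mathbb P\{|T^0-t|\le z\}\le4z(\mathbb ET^0+1)$.

### Proof of Theorem 1

Write $m=np$. The constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend on $\gamma$ only. "With high probability" (w.h.p.) means with probability at least $1-O(e^{-x})$. We consider the points $\beta\in J_\epsilon$ with $K(\beta)\ge C_1x$, where $C_1=C_1(\gamma)$ is large and is chosen last. We may assume that such a point exists. Put
$$L=x+\log k,\qquad y=x+\ell\le L,\qquad\omega=\omega_\beta(k^{-1/2}).$$

Under $\mathbf A_1$, both $a$ and $w$ vary by bounded factors over bounded $d$-distances in $J_\epsilon^+$. Integrating $a$ over a $d$-interval of length 1 on either side of a point gives
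$$aw\lesssim\min(\alpha,1-\alpha)\quad\text{within distance 2 of }J_\epsilon.\tag{5}$$
In that region $\psi\lesssim1$, so $\log\alpha$ is Lipschitz for $d$.

Call *blocks* the intervals $[2^{-j-1},2^{-j}]$, $j\ge1$, and their mirror images about $1/2$. A block $Q$ has $d$-diameter at most $\log3$, and $w\asymp|Q|$ on it. Let $\mathcal U$ be the union of the blocks that meet $\{\beta\in J_\epsilon:k\ge C_1x\}$. It is a symmetric interval on which $k\ge C_1x/2$. On each of its blocks, $a,k,L,y$ are constant up to bounded factors. Since $w$ decreases geometrically from block to block,
$$\sum_{Q\subset\mathcal U}\ \sup_Q\,(k^{-1}+e^{-2\ell})\lesssim1.\tag{6}$$
All union bounds over blocks rely on (6).

**The labels.** Apply (F2) with $N=n$ at $t=\min(p,q)$, and Bernstein's inequality, noting that $npq\ge K/2\ge x$. This gives a coupling of $n_+$ with $W$ such that, w.h.p.,
$$|n_+-m-\sqrt{npq}\,W|\lesssim x+\log(npq),\qquad|n_+-m|\lesssim\sqrt{npq\,x}.\tag{7}$$

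**The positive sample.** Given $(n_+,W)$, we use the two-sided construction of (Csörgő et al., 1986). Let $N=n_++1$. Apply (F1) to the first $\lfloor N/2\rfloor$ of $N$ exponentials and, independently, to the remaining ones in reverse order. Concatenating the Brownian increments gives a Brownian motion $\mathcal B$ on $[0,N]$. Set
$$U_{(i)}=\frac{S_i}{S_N},\qquad B_1(u)=\frac{\mathcal B(Nu)-u\mathcal B(N)}{\sqrt N},\qquad\widehat U(u)=U_{(\lfloor n_+u\rfloor+1)}.$$
If $n_+=0$, set $\widehat U(u)=u$. The $U_{(i)}$, $i\le n_+$, are uniform order statistics. The conditional law of $B_1$ is that of a Brownian bridge, so $B_1$ is independent of $(n_+,W)$. Let $\mathcal F$ be the $\sigma$-field generated so far.

**Lemma 4** *W.h.p., for all $u\in\mathcal U$,*
$$|B_1(u)|\lesssim\sqrt{wy},\qquad|\widehat U(u)-u-B_1(u)/\sqrt m|\lesssim L/m.$$

Proof of the lemma. The first bound follows from (F3) with $z=x+2\ell$ on each block, since $B_1$ vanishes at 0 and 1.

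For the second, condition on a value of $n_+$ satisfying (7), and let $\rho_i=S_i-i-\mathcal B(i)$. By (F1) and a union bound over dyadic $j$, w.h.p. $|\rho_i|\lesssim x+\log(1+i)$ for $i\le\lfloor N/2\rfloor$, and $|\rho_N-\rho_i|\lesssim x+\log(1+N-i)$ for $i\ge\lfloor N/2\rfloor$. As $(j/N)\log(1+N)\le\log(1+j)$ for $0\le j\le N$, we get
$$|\rho_i-(i/N)\rho_N|\lesssim x+\log(1+\min(i,N-i)).$$
For $i=\lfloor n_+u\rfloor+1$, the right side is $O(L)$ and $|i/N-u|\le1/N$. Apply (F3) to $O(k)$ intervals of length $O(1/N)$ per block. W.h.p., $\sqrt N|B_1(i/N)-B_1(u)|\lesssim\sqrt L$ on $\mathcal U$. Hence
$$S_N(U_{(i)}-i/N)=\sqrt NB_1(u)+O(L).$$
Finally, $\sqrt N/S_N=m^{-1/2}(1+O(\sqrt{x/m}))$ w.h.p., by (7) and Bernstein's inequality. Dividing by $S_N$ concludes the proof. □

Since $L\lesssim\sqrt{yk}$ on $\mathcal U$, the lemma yields
$$|\widehat U(u)-u|+|B_1(u)|/\sqrt m\lesssim w\sqrt{y/k}.\tag{8}$$
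A displacement of this size has $d$-length $O(\sqrt{y/k})$, which is at most $1/2$ for $C_1$ large. Define the *clock* $\widehat t=\alpha\circ\widehat U$. By (5) and (8), $\widehat t\asymp\alpha$ on $\mathcal U$.

**The negative sample.** Extend $\alpha$ and $\widehat t$ by the values 0 at 0 and 1 at 1. For a dyadic interval $I=[l,r]$, with midpoint $c$, left half $I'$ and right half $I''$, set
$$\mu(I)=\alpha(r)-\alpha(l),\qquad\theta_I=\frac{\mu(I')}{\mu(I)},\qquad\nu_I=\sqrt{\frac{\mu(I')\mu(I'')}{\mu(I)}},$$
with $0/0=0$. Define $\widehat\mu,\widehat\theta,\widehat\nu$ in the same way from $\widehat t$. Take i.i.d. standard normals $\xi_I$ independent of $\mathcal F$. Starting from zero values at 0 and 1, define on the dyadic grid of mesh $2^{-\lceil\log_2n\rceil}$
$$\Gamma(c)=(1-\theta_I)\Gamma(l)+\theta_I\Gamma(r)+\nu_I\xi_I,$$
$$\widehat\Gamma(c)=(1-\widehat\theta_I)\widehat\Gamma(l)+\widehat\theta_I\widehat\Gamma(r)+\widehat\nu_I\xi_I.$$

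This is Lévy's construction. Given $\mathcal F$, the vectors $\Gamma$ and $\widehat\Gamma$ have the laws of a Brownian bridge sampled at the times $\alpha(u)$ and $\widehat t(u)$ respectively. Using regular conditional distributions, we can therefore draw:

- a bridge $B_2$, independent of $\mathcal F$, with $B_2\circ\alpha=\Gamma$ on the grid;
- uniforms $V_1,\dots,V_{n_-}$ and a bridge $B$, having the joint law (F2) given $\mathcal F$, with $B\circ\widehat t=\widehat\Gamma$ on the grid.

Take $G_s^{-1}(1-U_{(i)})$ as positive scores and $H_s^{-1}(1-V_j)$ as negative scores, and permute the labelled scores uniformly. The result has the law of $\mathcal D_n$. Almost surely $\widehat\alpha=\widehat F\circ\widehat t$, where $\widehat F$ is the empirical cdf of the $V_j$. The variables $W,B_1,B_2$ are independent, and the construction does not depend on $x$.

**Lemma 5** *W.h.p., for all $\beta\in J_\epsilon\cap\mathcal U$,*
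$$|B(\widehat t(\beta))-B_2(\alpha(\beta))|\lesssim\sqrt{\alpha}\,\big(L/\sqrt k+y\omega\big).$$

Proof of the lemma. Let $E=B\circ\widehat t-B_2\circ\alpha$. For $I=[l,r]$, set
$$\zeta_I=\frac{\Gamma(r)-\Gamma(l)}{\sqrt{\mu(I)}},\qquad\chi_I=\frac{B_1(r)-B_1(l)}{\sqrt{|I|}},\qquad\Delta_I=\sum_{H\in\{I',I''\}}\Big|\sqrt{\widehat\mu(H)}-\sqrt{\mu(H)}\Big|.$$
All intervals used below have $\mu(I)>0$, and $\zeta_I,\chi_I$ are centered normals with variance at most 1.

*Step 1: one subdivision.* Write $(\sqrt{\mu(I')},\sqrt{\mu(I'')})=\sqrt{\mu(I)}(\cos\varphi,\sin\varphi)$, and likewise with hats. Then $\nu_I=\sqrt{\mu(I)}\cos\varphi\sin\varphi$ is a 1-Lipschitz function of this vector, so $|\widehat\nu_I-\nu_I|\le\Delta_I$. Also
$$|\widehat\theta_I-\theta_I|=|\cos^2\widehat\varphi-\cos^2\varphi|\le|\sin(\widehat\varphi-\varphi)|\le\Delta_I/\sqrt{\mu(I)},$$
and the resulting bound is trivial if $\widehat\mu(I)=0$. Subtracting the two recursions gives
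$$E(c)=(1-\widehat\theta_I)E(l)+\widehat\theta_IE(r)+\iota_I,\qquad|\iota_I|\le\Delta_I(|\xi_I|+|\zeta_I|).\tag{9}$$

*Step 2: endpoints of blocks.* Each block endpoint $c\in\mathcal U$ is the midpoint of an interval $I$ of the form $[0,2^{-j}]$ or $[1-2^{-j},1]$, $j\ge0$. Evaluate all functions at $c$. Each half $H$ of $I$ satisfies $\mu(H)\gtrsim aw$ and, by (8), $|\widehat\mu(H)-\mu(H)|\lesssim aw\sqrt{L/k}$. Thus $\Delta_I\lesssim\sqrt{awL/k}$. W.h.p., $|\xi_I|+|\zeta_I|\lesssim\sqrt L$ for all these intervals. By (5),
$$|\iota_I|\lesssim\sqrt{\widehat t(c)}\;L/\sqrt k.$$

For $c=1/2$ we have $E(c)=\iota_I$. Otherwise, let $c'$ be the endpoint of $I$ that is neither 0 nor 1. If $c<1/2$, the coefficient of $E(c')$ in (9) is $\widehat t(c)/\widehat t(c')\le1$. If $c>1/2$, it is at most 1, while $\widehat t(c)\ge\widehat t(c')$. In both cases
$$\frac{|E(c)|}{\sqrt{\widehat t(c)}}\le\frac{|E(c')|}{\sqrt{\widehat t(c')}}+O\Big(\frac{L(c)}{\sqrt{k(c)}}\Big).$$
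Sum these inequalities from $1/2$ outwards. Since $k$ decreases geometrically, we obtain
$$|E(c)|\lesssim\sqrt{\alpha(c)}\,L(c)/\sqrt{k(c)}.\tag{10}$$

*Step 3: Gaussian bounds along chains.* In a block $Q\subset\mathcal U$, consider all chains $Q=I_0\supset I_1\supset\dots\supset I_R$ of successive halves. The depth $R$ is fixed by $L_Q\le m|I_R|<2L_Q$, where $L_Q=\max_QL$. Then $R\ge1$, there are $2^R\lesssim k$ chains, and all endpoints lie on the grid. We claim that w.h.p., for all blocks and chains,
$$|\xi_{I_i}|+|\zeta_{I_i}|\lesssim\sqrt{y+i}\quad(i<R),\qquad\sum_{i<R}\big(\xi_{I_i}^2+\zeta_{I_i}^2+\chi_{I_i'}^2+\chi_{I_i''}^2\big)\lesssim L.\tag{11}$$

The first claim is a union bound over the $2^i$ intervals at depth $i$, then over $i$ and $Q$.

For the second, the covariance of two bridge increments is at most the smaller of the two lengths in absolute value. Moreover $\mu(I)\asymp a|I|$ for $I\subset Q$. Within each of the families $\xi,\zeta,\chi$ along a chain, covariances between depths $i$ and $j$ are therefore $O(2^{-|i-j|/2})$. The three covariance matrices thus have bounded operator norm. Each sum of squares is then stochastically dominated by a constant times a chi-square variable with $2R$ degrees of freedom, and is $O(R+z)$ with probability at least $1-e^{-z}$. Taking $z=x+2\log k$ and summing over chains and blocks proves (11).

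*Step 4: inside a block.* Fix $\beta\in Q\cap J_\epsilon$ and a chain with $\beta\in I_R$. Put $D(u)=\widehat U(u)-u$. For $H=[l,r]\subset Q$,
$$\widehat\mu(H)-\mu(H)=\int_l^r\{a(u+D(l))-a(u)\}\,du+\int_{r+D(l)}^{r+D(r)}a(u)\,du.$$
All arguments of $a$ lie within distance $\log3+1/2<2$ of $\beta$. By (8) and subadditivity of $\omega_\beta$, the first integrand is $O(a\sqrt y\,\omega)$. By Lemma 4, $|D(r)-D(l)|\lesssim|\chi_H|\sqrt{|H|/m}+L/m$. Dividing by $\sqrt{\mu(H)}\asymp\sqrt{a|H|}$ gives
$$\Big|\sqrt{\widehat\mu(H)}-\sqrt{\mu(H)}\Big|\lesssim\sqrt a\left(\sqrt{|H|y}\;\omega+\frac{|\chi_H|}{\sqrt m}+\frac{L}{m\sqrt{|H|}}\right).$$

Insert this in (9) and sum along the chain using (11). The first term contributes $O(\sqrt{aw}\,y\omega)$, because $\sum_i2^{-i/2}\sqrt{y+i}\lesssim\sqrt y$. The second contributes $O(L\sqrt{a/m})$ by Cauchy-Schwarz. So does the third, because $\sum_{i<R}|I_i|^{-1/2}\lesssim\sqrt{m/L}$. Hence
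$$\sum_{i<R}|\iota_{I_i}|\lesssim\sqrt{aw}\,\big(y\omega+L/\sqrt k\big).\tag{12}$$
The first two terms of (9) form a convex combination. Therefore (5), (10) and (12) give the asserted bound at the endpoints of $I_R$.

Finally, $\mu(I_R)\lesssim aL/m$. The bound on $D(r)-D(l)$, with $|\chi_{I_R}|\lesssim\sqrt L$, gives $\widehat\mu(I_R)\lesssim aL/m$ as well. Apply (F3), conditionally on $\mathcal F$, to all terminal intervals. W.h.p., both $B_2\circ\alpha$ and $B\circ\widehat t$ oscillate on each of them by $O(L\sqrt{a/m})=O(\sqrt\alpha\,L/\sqrt k)$. □

**End of the proof.** Let $\varrho=(x+\log K)/\sqrt K$. The map $t\mapsto(x+\log t)/\sqrt t$ decreases for $t\ge e$, and $K\le2npq$. By (2) and (5),
$$\max\big(\psi k^{-1/2},\,f^{-1/2},\,(npq)^{-1/2}\big)\le\tau\lesssim K^{-1/2}.$$
The following three estimates hold w.h.p., at all the points $\beta$ under consideration.

(a) By (7), $n_+/m-1$ and $n_-/(nq)-1$ have squares $O(\tau\varrho)$. Their difference is $(n_+-m)/(npq)=W/\sqrt{npq}+O(\tau\varrho)$.

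(b) By Lemma 4, $|\widehat t-\alpha(\beta+B_1(\beta)/\sqrt m)|/\alpha\lesssim\psi L/k\lesssim\tau\varrho$. By (8), $(\widehat t/\alpha-1)^2\lesssim\psi^2y/k\lesssim\tau\varrho$.

(c) Put $L'=x+\log f$, and note that $n_-\widehat t\asymp f$. Apply (F2) and (F3) on the intervals $[0,\min(1,2^j/n_-)]$, $j\ge0$, with $z=x+j$. This gives $|B(\widehat t)|\lesssim\sqrt{\alpha L'}$ and, together with (7),
$$\widehat\alpha-\widehat t=B(\widehat t)/\sqrt{nq}+O(L'/(nq)).$$
After division by $\alpha$, the remainder is $O(L'/f)=O(\tau\varrho)$. Also $((\widehat\alpha-\widehat t)/\alpha)^2\lesssim L'/f\lesssim\tau\varrho$.

Now
$$\operatorname{logit}\widehat{\mathrm{PR}}_s-\operatorname{logit}\mathrm{PR}_s=\log\frac{n_+}{m}-\log\frac{n_-}{nq}-\log\frac{\widehat\alpha}{\alpha}.$$
The quantity $\tau\varrho\lesssim(x+\log K)/K$ is small for $C_1$ large. By (a)–(c), the right side has square $O(\tau\varrho)$, which proves (i).

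Expand the three logarithms to first order. Then apply the inverse $g$ of the logit function, which satisfies $g'=g(1-g)$ and $|g(t+v)-g(t)-g'(t)v|\lesssim g'(t)v^2$ for $|v|\le1$. We obtain
$$\frac{\widehat{\mathrm{PR}}_s-\mathrm{PR}_s}{\mathrm{PR}_s(1-\mathrm{PR}_s)}=\frac W{\sqrt{npq}}-\frac{\alpha(\beta+B_1(\beta)/\sqrt m)-\alpha(\beta)}{\alpha(\beta)}-\frac{B(\widehat t(\beta))}{\alpha(\beta)\sqrt{nq}}+O(\tau\varrho).\tag{13}$$
By (8) and subadditivity of $\omega_\beta$, linearizing the second term costs $O(\psi y\omega/\sqrt k)=O(\tau y\omega)$. By Lemma 5, replacing $B(\widehat t)$ with $B_2(\alpha)$ costs $O(\tau(\varrho+y\omega))$. This proves (ii). Under $\mathbf A_2$, $y\omega\le\gamma L/\sqrt k\le\gamma\varrho$, which proves the last assertion. □

### Proof of Theorem 2

Constants may now depend on the curve and on $\epsilon,\epsilon'$, and $n$ is large. Put $h=m^{-1/2}$. On $J_\epsilon^+$ we have $a\asymp1$. On $J_\epsilon$,
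$$\alpha\asymp1-\alpha\asymp1,\qquad k\asymp K\asymp m,\qquad\ell\lesssim1,\qquad\tau\asymp h,\qquad\sigma_n\asymp ph.\tag{14}$$

*Upper bound.* We have $\omega\lesssim\Omega(J_\epsilon^+,h)$. Integrate (4) over $1\le x\le cm$. The supremum of the studentized remainder has second moment $O(n^2)$. By Cauchy-Schwarz, the exceptional event for $x=cm$ contributes $O(ne^{-cm/2})$, which is $O(h)$ because $n\le e^{\sqrt m}$.

*Lower bound through the modulus.* Extend the restriction of $\alpha$ to $J_\epsilon^+$ by constants to a nondecreasing Lipschitz function $\bar\alpha$ on $\mathbb R$. Fix $\beta\in J_\epsilon$. Conditioning on $\mathcal F$, we can write $B(\widehat t)=\{\widehat t(1-\widehat t)\}^{1/2}\zeta$ with $\zeta$ standard normal and independent of $\mathcal F$. By (8) and (14), replacing $\widehat t$ with $\alpha$ in this square root costs $O(hx)$ w.h.p.

Integrating (13) as above, the law of $-\alpha(\widehat{\mathrm{PR}}_s-\mathrm{PR}_s)/\{h\,\mathrm{PR}_s(1-\mathrm{PR}_s)\}$ is therefore within $L^1$-Wasserstein distance $O(h\log m)$ of the law of
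$$Y_\beta=\frac{\bar\alpha(\beta+h\sqrt{w(\beta)}\,\xi)-\bar\alpha(\beta)}h+\varsigma\,\xi'.\tag{15}$$
Here $\xi,\xi'$ are independent standard normals and $\varsigma^2=\{\alpha^2+p\alpha(1-\alpha)\}/q\lesssim1$. Set $\eta=\mathcal W_n+h\log m$. By the definition of $\mathcal W_n$, the law of $Y_\beta$ is within $O(\eta)$ of $\mathcal N(0,a^2w+\varsigma^2)$, uniformly over $J_\epsilon$.

Fix $\beta_*\in J_{\epsilon'}$, and define
$$v=\sqrt{w(\beta_*)},\qquad g(u)=\bar\alpha(\beta_*+hu)/h,\qquad F(u)=\mathbb Eg(u+v\xi).$$
We claim that
$$|F(u)-g(u)|\lesssim\eta(1+|u|)\quad\text{for all }u\in\mathbb R.\tag{16}$$
If $\beta=\beta_*+hu\in J_\epsilon$, this follows from $|\mathbb EY_\beta|\lesssim\eta$ and $|\sqrt{w(\beta)}-v|\lesssim h|u|$. Otherwise $h|u|\ge\epsilon'-\epsilon$, and the Lipschitz bound $|F-g|\lesssim1$ suffices.

Let $\Psi$ be the function whose Fourier transform is $t^2/(e^{v^2t^2/2}-1)$. This transform is a Schwartz function, so $\int(1+|u|)|\Psi(u)|\,du\lesssim1$, uniformly over the possible values of $v$. The identity
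$$\frac{t^2}{e^{v^2t^2/2}-1}\,\big(e^{-v^2t^2/2}-1\big)=-t^2e^{-v^2t^2/2}$$
gives $F''=\Psi*(F-g)$ in the sense of tempered distributions, hence pointwise by continuity. By (16), $|F''(u)|\lesssim\eta(1+|u|)$. Using (16) once more, for $|u|\le1$ and all real $t$,
$$|g(u+t)-g(u)-F'(0)t|\lesssim\eta(1+|t|)^3.$$

For $|\beta-\beta_*|\le h$, the law of $Y_\beta$ is thus also within $O(\eta)$ of $\mathcal N(0,F'(0)^2w+\varsigma^2)$. Comparing absolute means shows that the standard deviations of the two normal laws differ by $O(\eta)$. Since $a\asymp1$, $0\le F'(0)\lesssim1$ and $\varsigma\lesssim1$, it follows that $|a(\beta)-F'(0)|\lesssim\eta$. This holds at $\beta_*$ too, so
$$\Omega(J_{\epsilon'},h)\lesssim\mathcal W_n+h\log m.\tag{17}$$

*Lower bound through jumps.* It remains to prove $\mathcal W_n\gtrsim h\log m$. If the restriction of $a$ to $J_{\epsilon'}$ is discontinuous, the left side of (17) is bounded away from zero, and the claim follows. Otherwise $\mathrm{PR}_s+Z_n$ is continuous on $J_{\epsilon'}$, and we use the classical largest-spacing argument.

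With probability tending to one, uniformly in $p$, we have $n_+\asymp S_N\asymp m$, $n_-\asymp n$ and $\widehat U(J_\epsilon)\subset J_\epsilon^+$. There are then at least $cm$ indices $i$ with $i/n_+$ interior to $J_{\epsilon'}$. The probability that none of them has $S_{i+1}-S_i\ge\frac12\log m$ is at most $(1-m^{-1/2})^{cm}\to0$.

At the first index for which this inequality holds, $\widehat t$ jumps by at least $c\log m/m$. Given $\mathcal F$, the number of $V_j$ in the corresponding gap is binomial with mean at least $c\log m$. With probability tending to one, $\widehat\alpha$ therefore jumps by at least $c\log m/m$. The denominator of $\widehat{\mathrm{PR}}_s$ is at most $n$, so its jump is at least $\beta n_+n_-/n^2$ times that of $\widehat\alpha$, and hence at least $cp\log m/m$.

The sup distance to any continuous function is at least half this jump. Since $\sigma_n\asymp ph$, we obtain $\mathcal W_n\gtrsim h\log m$. □

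### Proof of Theorem 3

Constants again depend on $\gamma$ only.

(i) A covariance computation shows that $\Lambda_n$ has on $J$ the law of
$$\frac\xi{\sqrt m}+\frac{\psi}{\sqrt k}\,\frac{B_1}{\sqrt w}+\frac Mf,\qquad M(\beta)=\sqrt{f(\beta_0)}\,\xi'+\int_{\beta_0}^\beta\sqrt{nq\,a}\;d\mathcal B,\tag{18}$$
with $\xi,\xi',B_1,\mathcal B$ independent. Cover $J$ by at most $e^\lambda$ intervals of $d$-length at most 1. On each of them, $w$ and $f$ vary by bounded factors. By (F3), w.h.p.,
$$|\xi|+\sup_J|B_1|/\sqrt w+\sup_J|M|/\sqrt f\lesssim\sqrt{\lambda+x}.\tag{19}$$
By (2), the same bound holds for $T^0$, so $\mathbb ET^0\lesssim\sqrt\lambda$. We may assume $\kappa$ large. Theorem 1 with $x=\log\kappa$ gives $|T-T^0|\lesssim\log\kappa/\sqrt\kappa$ outside an event of probability $O(1/\kappa)$. Then (F4) yields (i).

(ii) Let $\eta=b+\sqrt{z/(b\kappa')}$, which we may assume small. Then $1/b\le\kappa'$, so there are at most $e^z$ cells. Each cell $I=[l,r]$ has $m|I|\gtrsim b\kappa'$. By (5), $\kappa'\lesssim\kappa$.

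Apply Bernstein's inequality, at level $e^{-2z}$, to $n_+$ and to the exponential sums defining $\widehat U$ at the endpoints of the cells. Outside an event of probability $O(1/\kappa')$, for all cells,
$$\widehat U(r)-\widehat U(l)=|I|(1+O(\eta)),\qquad d(\widehat U(l),l)+d(\widehat U(r),r)\lesssim\eta.$$
By $\mathbf A_2$, $\widehat\mu(I)=a(\beta)|I|(1+O(\eta))$ for every $\beta\in I$, and $\widehat t(\beta_0)=\alpha(\beta_0)(1+O(\eta))$.

Given $\mathcal F$, the counts $n_-(\widehat\alpha(r)-\widehat\alpha(l))$ and $n_-\widehat\alpha(\beta_0)$ are binomial with means at least $cb\kappa'$. A second application of Bernstein's inequality shows that, outside an event of probability $O(1/\kappa')$, the ratios $\widetilde a/a$, $\widetilde\alpha/\alpha$, $n_+/m$ and $n_-/(nq)$ are $1+O(\eta)$ on $J$. The same is then true of $\widetilde\tau/\tau$ and $\widetilde\sigma/\sigma_n$.

Fix such a sample, and realize $\widetilde\Lambda$ by (18) with the same Gaussian variables as $\Lambda_n$. The difference $\widetilde M-M$ is a Gaussian martingale with variance $O(\eta^2f)$. The argument for (19) gives $\sup_J|\widetilde\Lambda/\widetilde\tau-\Lambda_n/\tau|\lesssim\eta\sqrt z$ outside an event of probability $O(1/\kappa')$. By (F4), $\widetilde r$ lies between the deterministic quantiles of $T^0$ at levels $1-\delta\pm C\eta\sqrt{\lambda z}$, interpreted as infinite when the level is outside $(0,1)$.

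Finally, $T\lesssim\sqrt z$ outside an event of probability $O(1/\kappa')$, by the proof of (i). Hence $\sup_J|\widehat{\mathrm{PR}}_s-\mathrm{PR}_s|/\widetilde\sigma=T+O(\eta\sqrt z)$ outside such an event. Part (i) and (F4) complete the proof, since the bound in (i) and $1/\kappa'$ are both $O(\eta\sqrt{\lambda z})$. □
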